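# A Priori Estimates of the Suboptimality of Affine Controllers via Vector Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon output feedback control of linear systems with polyhedral constraints, where the whole noise trajectory is uniformly distributed on a convex body $K\subset\mathbb R^n$ with centroid zero. We ask by what factor the noise must be attenuated, in the worst case over plants, before an affine controller can meet any constraints that a causal controller can meet. For symmetric $K$, symmetric constraints and zero initial state, we show that this factor equals the vector balancing constant of $K$ up to powers of $\log n$. If $K$ is also invariant under signed permutations, we determine it up to an absolute constant. For the 1-norm ball it has order $n$ with only two decision times, whereas symmetric problems with one decision time lose at most order $\sqrt n$. For general constraints the factor lies between constant multiples of $n$ and $n\log 2n$ for every $K$, and it is exactly $n$ if the attenuated set is also reflected. We also bound the error of the dual affine feasibility test when its assumption of linear conditional expectations is dropped.

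**Key words.** Robust Control, Affine Control Policies, Vector Balancing

## 1 Introduction

We are concerned with how the shape of the noise set limits what affine feedback can achieve in constrained linear systems.

Affine policies are popular because the best one can be found by convex optimization [2, 11]. Hadjiyiannis, Goulart and Kuhn [12], building on [16], measure the resulting loss by also making the dual variables affine. They enclose the set $X$ of initial states that admit a feasible causal controller between two computable sets, $X_u\subseteq X\subseteq X_\ell$. The comparison is made one instance at a time. The second inclusion requires certain conditional expectations of the noise to be linear, which is their assumption **A1**.

In the model of [12], the support of the noise may couple all stages, and the controller learns the noise gradually through linear measurements. This suggests a question: given only the support, how far apart can $X_u$ and $X$ be? We measure the distance by the factor by which the noise must be attenuated for $X_u$ to contain the original $X$.

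Earlier a priori results address more structured problems. Affine policies are optimal for certain scalar minimax problems [5] and for two-stage problems on a simplex [4]. Approximation bounds are available for two-stage problems [3, 4] and for multistage covering problems [24]. Nonlinear controllers can strictly outperform linear ones under peak-bounded noise [23]. For a single decision under symmetric constraints, the Kadec–Snobar theorem [13] limits the loss to order $\sqrt n$, where $n$ is the dimension of the noise; see [18] for the corresponding fact about linear algorithms. We know of no earlier description of the multistage loss for a prescribed support.

Our main result gives such a description. For symmetric problems, the worst loss over all plants agrees, up to powers of $\log n$, with a quantity from discrepancy theory: the least $r$ such that any finite sequence of vectors in $K$ has a signed sum in $rK$. For $p$-norm balls the loss has exact order $n^{\max\{1/p,1/2\}}$. In particular, the square-root bound fails as soon as there are two decision times. For general constraints, the loss has order $n$, up to one logarithm, for every support. This includes the simplex. The same estimates show how much of the inclusion $X\subseteq X_\ell$ survives without **A1**.

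The upper bounds replace a policy by an average of its derivative. This is an old device [17], and a related integration by parts gives the dimension as the constant in convex body chasing [22]. The reflected factor $n$ is familiar from John's theorem for pairs of bodies [10]. The lower bounds combine a trace identity for a two-step plant with a two-body variant of Milman's quotient-of-subspace theorem [20], which for the 1-norm ball reduces to Kashin's theorem [15]. We connect both bounds to vector balancing through results of Dadush, Nikolov, Talwar and Tomczak-Jaegermann [9].

Section 2 defines the loss factors. Sections 3 and 4 bound them from above and below, and Section 5 combines the bounds. Section 6 gives examples and Section 7 concludes. The appendix proves a geometric lemma.

**Notation** Random vectors are set in boldface. A *body* is a compact convex set with the origin in its interior, and it is *symmetric* if $K=-K$. Its gauge, support function and polar are $\|\cdot\|_K$, $\sigma_K$ and $K^\circ$. We write $|K|$ for the volume of $K$ in its linear span. The unit $p$-norm ball is $\mathbb B_p$, the vector of ones is $\mathbf 1$, and $\boldsymbol g$ is a standard Gaussian vector. The derivative in direction $w$ is $\partial_w$. Without subscripts, $c$ and $C$ denote positive absolute constants that may change from line to line.

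## 2 Problem Statement and Assumptions

As in [12], the plant is

$$\boldsymbol x_{t+1}=A_t\boldsymbol x_t+B_t\boldsymbol u_t+C_t\boldsymbol\xi_t,\qquad \boldsymbol y_t=D_t\boldsymbol x_t+E_t\boldsymbol\xi_t,\qquad t=1,\dots,T-1,\tag{2.1}$$

with known initial state $x_1$. We allow the dimensions of the signals to vary with $t$ and to be zero. The stacked noise $\boldsymbol\xi\in\mathbb R^n$ is uniform on a body $K$ with centroid zero. Thus $n$ counts the noise coordinates over the whole horizon.

A square-integrable causal policy is feasible if the stacked inputs and states lie almost surely in a given polyhedron. The objective is the expectation of a convex quadratic form in these variables. A choice of horizon, plant, constraints and objective is called an *instance*.

### 2.1 Information and Loss Factors

By passing to purified outputs [12, Propositions 2.1 and 3.1], causal policies can be written as $\boldsymbol u_t=\varphi_t(G_t\boldsymbol\xi)$. Here the $\varphi_t$ are Borel functions and the $G_t$ are fixed matrices with decreasing kernels. Affine output feedback corresponds to affine $\varphi_t$. After the state is eliminated, the problem reads

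$$\begin{array}{ll}\inf&\mathbb E\,f(\boldsymbol u,\boldsymbol\xi)\\ \text{s.t.}&\boldsymbol u_t=\varphi_t(G_t\boldsymbol\xi),\quad t=1,\dots,T-1,\\ &(\boldsymbol u,\boldsymbol\xi)\in\mathcal S\quad\text{a.s.}\end{array}\tag{$\mathcal P$}$$

The function $f\ge0$ is convex and $\mathcal S$ is a polyhedron; both depend on $x_1$. This form is preserved by linear changes of the noise coordinates.

Let $\mathcal P^*(K)$ be the optimal value, and let $X(K)$ be the set of initial states for which $\mathcal P$ is feasible. For a body $L$, let $X_u(L)$ be the set of initial states for which some affine causal policy satisfies the constraints at every point of $L$. Let $\mathcal P_u^*(L)$ be the least cost of such a policy under uniform noise on $L$. We define

$$\alpha(K,L):=\inf\{\lambda>0:\ X(K)\subseteq X_u(L/\lambda)\text{ for every instance}\}.$$

The worst-case loss of affine controllers on $K$ is then $\alpha(K,K)$.

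A problem is *symmetric* if $K=-K$, $x_1=0$ and the constraint polyhedron is symmetric about the origin, so that $\mathcal S=-\mathcal S$. Bounds on the worst-case closed-loop gain have this form. We define

$$\beta(K):=\inf\{\lambda>0:\ 0\in X(K)\Rightarrow 0\in X_u(K/\lambda)\text{ for every symmetric problem}\}.$$

**Remark 1.** *The set $X(K)$, and hence both factors, are unchanged if the uniform law is replaced by any density on $K$ that is bounded above and below by positive constants. We do not assume **A1**.*

### 2.2 Vector Balancing

For a symmetric body $K$, set

$$\begin{aligned}
\operatorname{vb}(K)&:=\sup_{k\ge1}\ \sup_{z_1,\dots,z_k\in K}\ \min_{\varepsilon\in\{\pm1\}^k}\Big\|\sum_i\varepsilon_iz_i\Big\|_K,\\
v(K)&:=\sup\Big\{\big|\{a\in\mathbb R^k:\textstyle\sum_i a_iz_i\in K\}\big|^{-1/k}:\ z_1,\dots,z_k\in K\text{ linearly independent}\Big\},\\
\Lambda(K)&:=\inf\big\{(\mathbb E\|S\boldsymbol g\|_K^2)^{1/2}:\ S\in\mathbb R^{n\times n},\ K\subseteq S\mathbb B_2\big\}.
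\end{aligned}$$

The first quantity is the vector balancing constant. The second is Banaszczyk's volumetric bound [1], and the third is the value of a convex program [9]. It is proved in [9] that

$$\operatorname{vb}(K)\le C\log(2n)\,v(K),\qquad \Lambda(K)\le C\log^{5/2}(2n)\operatorname{vb}(K).\tag{2.2}$$

## 3 Upper Bounds and Averaged Policies

In this section we turn an arbitrary feasible policy into an affine one for a smaller noise set.

**Proposition 3.1.** *Let $K$ and $L$ be bodies in $\mathbb R^n$, where $K$ has centroid zero.*

*i) We have $\alpha(K,-K)\le n$, and every instance satisfies $\mathcal P_u^*(-K/(n+1))\le\mathcal P^*(K)$.*

*ii) In any linear coordinates,*

$$\alpha(K,L)\le16\,\mathbb E\|\boldsymbol g\|_K\ \mathbb E\sigma_L(\boldsymbol g)+2\max_{w\in L}\|w\|_{K\cap-K}.$$

**Proposition 3.2.** *Let $K$ be a symmetric body.*

*i) We have $\beta(K)\le10\Lambda(K)$.*

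*ii) If $a\mathbb B_\infty\subseteq K\subseteq R\,\mathbb B_2$, then $\beta(K)\le\pi R/a$.*

*iii) A feasible symmetric problem with an input at only one time admits an affine policy on $K/\lambda$ for every $\lambda>1+2\sqrt n$.*

**Remark 2.** *Part (iii) is the classical Kadec–Snobar argument adapted to our setting. We include it for comparison with the lower bounds.*

The other statements follow from one lemma. Call $\rho$ a *test density* if it is a Lipschitz probability density on $\mathbb R^n$ that vanishes outside $K$.

**Lemma 3.3.** *Let $\boldsymbol u=u(\boldsymbol\xi)$ be feasible in $\mathcal P$, let $\rho$ be a test density and let $L$ be a body.*

*i) Suppose that $\nu$ is a bounded probability density on $K$ with mean zero, and that $\partial_w\rho\le\nu$ almost everywhere for each $w\in L$. Then*

$$\bar u(w):=\int u(\xi)\big(\nu(\xi)-\partial_w\rho(\xi)\big)\,\mathrm d\xi$$

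*is an affine causal policy that is feasible on $L$.*

*ii) Suppose that $\mathcal S=-\mathcal S$ and that $\int|\partial_w\rho|\le1$ for each $w\in L$. Then $\bar u(w):=-\int u\,\partial_w\rho$ is a linear causal policy that is feasible on $L$.*

*Proof.* If $G_tw=0$, then $u_t$ is constant along lines parallel to $w$, while $\partial_w\rho$ integrates to zero along each such line. Hence the linear map $w\mapsto\int u_t\,\partial_w\rho$ factors through $G_t$, and both policies are causal.

Integration by parts gives $\int\partial_w\rho=0$ and $-\int\xi\,\partial_w\rho=w$. In case (i), $\nu-\partial_w\rho$ is therefore a probability density on $K$ with mean $w$. So $(\bar u(w),w)$ is an average of points of $\mathcal S$. In case (ii), $(\bar u(w),w)$ is the integral of points of $\mathcal S$ against a signed measure of total variation at most one. It lies in $\mathcal S$ by convexity and symmetry. □

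**Proof of Proposition 3.1**

For part (i), fix $s\in[0,1)$ and take

$$\rho(\xi)=b\min\{1-s,\ (1-\|\xi\|_K)_+\},\qquad b=\frac{n+1}{(1-s^{n+1})|K|}.$$

This is a test density because $\int\rho=b\int_s^1|rK|\,\mathrm dr=1$. The gradient of the gauge lies in $K^\circ$. Hence, for $w\in-K$, the derivative $\partial_w\rho$ is at most $b$ on $K\setminus sK$ and vanishes elsewhere.

The uniform density $\nu$ on $K\setminus sK$ has mean zero. Lemma 3.3(i) thus applies on $-K/\lambda_s$, where

$$\lambda_s=b\,|K\setminus sK|=(n+1)\frac{1-s^n}{1-s^{n+1}}.$$

Since $\lambda_s\to n$ as $s\to1$, we obtain $\alpha(K,-K)\le n$.

For $s=0$ we have $\lambda_0=n+1$, and $\nu$ is the density of the noise. Jensen's inequality gives

$$f(\bar u(w),w)\le\int f(u(\xi),\xi)\big(\nu(\xi)-\partial_w\rho(\xi)\big)\,\mathrm d\xi.$$

Now average over $w$ uniform on $-K/(n+1)$. The term linear in $w$ disappears, so $\bar u$ costs no more than $u$.

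For part (ii), put $K_0=K\cap-K$ and $s=1/(4\,\mathbb E\|\boldsymbol g\|_K)$. Let $\gamma$ be the density of $s\boldsymbol g$. Since $\mathbb E\|s\boldsymbol g\|_{K_0}\le1/2$, the function $(1-\|\xi\|_{K_0})_+\gamma(\xi)$ has integral at least $1/2$. Normalizing it gives a test density $\rho$ that vanishes outside $K_0$ and satisfies

$$|\partial_w\rho(\xi)|\le2\gamma(\xi)\big(s^{-2}|w^\top\xi|+\|w\|_{K_0}\big).\tag{3.1}$$

Write $r=\max_{w\in L}\|w\|_{K_0}$. For $w\in L$, the derivative $\partial_w\rho$ is dominated by the bounded even function

$$\omega(\xi)=2\gamma(\xi)\big(s^{-2}(\sigma_L(\xi)+\sigma_L(-\xi))+r\big)\quad\text{on }K_0,$$

extended by zero. Its integral $\lambda$ is at most $4s^{-1}\mathbb E\sigma_L(\boldsymbol g)+2r$. Lemma 3.3(i) applies on $L/\lambda$ with $\nu=\omega/\lambda$. □

**Proof of Proposition 3.2**

By Lemma 3.3(ii), $\beta(K)\le\max_{w\in K}\int|\partial_w\rho|$ for every test density $\rho$.

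For part (i), take any $S$ allowed in the definition of $\Lambda(K)$ and change coordinates so that $S=I$. Integrating (3.1) gives $\int|\partial_w\rho|\le8\,\mathbb E\|\boldsymbol g\|_K+2$ for $w\in K$. The claim follows because $\mathbb E\|\boldsymbol g\|_K^2\ge n\ge1$.

For part (ii), take $\rho(\xi)=\prod_i a^{-1}\cos^2(\pi\xi_i/2a)$ on $a\mathbb B_\infty$. Under $\rho$, the coordinates of $\nabla\log\rho$ are independent, with mean zero and variance $\pi^2/a^2$. The Cauchy–Schwarz inequality gives $\int|\partial_w\rho|\le\pi\|w\|_2/a$.

For part (iii), write the policy as $u(\xi)=\varphi(G\xi)$, where $G$ has full row rank $r\le n$. The smoothed policy $w\mapsto\mathbb E\,u(w+\epsilon\boldsymbol\xi)$ depends only on $Gw$ and is feasible at every point of $(1-\epsilon)K$. As $\epsilon>0$ is arbitrary, we may assume that $u$ is feasible at every point of $K$.

By John's theorem [20], we can choose output coordinates in which $GK\subseteq\mathbb B_2$ and $\sum_jp_j(Gz_j)(Gz_j)^\top=I$, for some $z_j\in K$ and $p_j\ge0$ with $\sum_jp_j=r$. For $w\in K$, set $a_j=p_j(Gz_j)^\top Gw$. Then $\sum_j|a_j|\le\sqrt r$, and

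$$\Big(\sum_ja_ju(z_j),\,w\Big)=\sum_ja_j\big(u(z_j),z_j\big)+(0,e),\qquad Ge=0,\quad\|e\|_K\le1+\sqrt r.$$

For $z\in K\cap\ker G$, both points $(u(0),\pm z)$ lie in $\mathcal S$, so $(0,z)\in\mathcal S$ by symmetry and convexity. The displayed point therefore lies in $(1+2\sqrt r)\mathcal S$, and its first component is linear in $Gw$. □

## 4 Lower Bounds and a Two-Step Plant

We now show that a plant with two decision times forces a loss that can be read off from volumes.

**Proposition 4.1.** *Every symmetric body satisfies $\beta(K)\ge c\,v(K)$.*

**Proposition 4.2.** *Let $K$ and $L$ be bodies in $\mathbb R^n$, where $K$ has centroid zero.*

*i) We have $\alpha(K,L)\ge c\,n\,\big(|L\cap-L|/|K|\big)^{1/n}$.*

*ii) We have $\alpha(K,-K)\ge n$. Moreover, for every $0<\lambda<n+1$ there are an instance and an initial state with $\mathcal P_u^*(-K/\lambda)>\mathcal P^*(K)$.*

Both proofs use the same plant. Fix subspaces $V_2\subset V_1\subseteq\mathbb R^n$ and put $d=\dim V_1-\dim V_2$. Choose matrices $G_t$ with $\ker G_t=V_t$, a matrix $Y$ with $n$ rows, and a polytope $\mathcal U$. The initial state is zero, and the system is

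$$\boldsymbol y_1=G_1\boldsymbol\xi,\qquad\boldsymbol x_2=\boldsymbol\xi-\boldsymbol u_1,\qquad\boldsymbol y_2=G_2\boldsymbol x_2,\qquad\boldsymbol x_3=\boldsymbol x_2-Y\boldsymbol u_2.\tag{4.1}$$

At each step the controller must cancel what it has measured, and its second input is limited:

$$G_1\boldsymbol x_2=0,\qquad G_2\boldsymbol x_3=0,\qquad\boldsymbol u_2\in\mathcal U.\tag{4.2}$$

**Lemma 4.3.** *i) If $(K-K)\cap V_1\subseteq Y\mathcal U+V_2$, then some bounded causal policy satisfies (4.2) at every point of $K$.*

*ii) If an affine causal policy $u_t=U_t\xi+b_t$ satisfies the equalities in (4.2) on a body, then $\operatorname{tr}(U_2Y)=d$.*

*Proof.* For (i), let $u_1$ be the point of $K$ of least Euclidean norm with $G_1u_1=y_1$. Then $x_2\in(K-K)\cap V_1$. By hypothesis, some $u_2\in\mathcal U$ satisfies $G_2Yu_2=y_2$, and we again take the one of least norm. These selections are Borel.

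For (ii), causality means that $U_t$ vanishes on $V_t$. So $\Pi_1=I-U_1$ is the identity on $V_1$, and the first equality forces its range into $V_1$. Likewise, $\Pi_2=\Pi_1-YU_2$ is the identity on $V_2$ and has range in $V_2$. Both maps are projections, whence $\operatorname{tr}(YU_2)=\operatorname{tr}\Pi_1-\operatorname{tr}\Pi_2=d$. □

Thus a nonlinear controller may get by with a weak second actuator, while every affine controller must produce a fixed total response through it. The next lemma supplies suitable measurements. Its proof is in the appendix.

**Lemma 4.4.** *Let $Z$ and $W$ be symmetric bodies in a $k$-dimensional space. There are subspaces $V_2\subset V_1$ and a number $\theta>0$ such that*

$$\theta\,(W\cap V_1)\subseteq Z+V_2,\qquad\theta\,(\dim V_1-\dim V_2)\ge c\,k\,\big(|Z|/|W|\big)^{1/k}.$$

**Proof of Proposition 4.1**

Let $z_1,\dots,z_k\in K$ be linearly independent, with span $H$. Apply Lemma 4.4 in $H$ to

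$$Z=\frac1k\sum_i[-z_i,z_i],\qquad W=2K\cap H.$$

Computing volumes in the basis $z_1,\dots,z_k$ gives

$$\theta d\ge c\,\big|\{a\in\mathbb R^k:\textstyle\sum_ia_iz_i\in K\}\big|^{-1/k}.\tag{4.3}$$

Take $\mathcal U=[-1,1]^k$ and $Y=(\theta k)^{-1}[z_1\ \cdots\ z_k]$. Then $Y\mathcal U=Z/\theta$ and $(K-K)\cap V_1=W\cap V_1$. The problem is symmetric, and it is feasible by Lemma 4.3(i).

Suppose that an affine policy is feasible on $K/\lambda$. The input bound at $\xi=\pm z_i/\lambda$ gives $|(U_2z_i)_i|\le\lambda$. By Lemma 4.3(ii),

$$\theta d=\frac1k\sum_i(U_2z_i)_i\le\lambda.$$

Hence $\beta(K)\ge\theta d$. Taking the supremum over the $z_i$ in (4.3) completes the proof. □

**Proof of Proposition 4.2**

Let $Z\subseteq-L$ be a polytope with vertices $z_1,\dots,z_m$, and take $Y=\theta^{-1}[z_1\ \cdots\ z_m]$. Suppose that an affine policy satisfies $u_2\ge0$ and the equalities in (4.2) on $L/\lambda$. Nonnegativity at $\xi=-z_j/\lambda$ gives $(U_2z_j)_j\le\lambda(b_2)_j$. Summing and using Lemma 4.3(ii), we find

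$$\theta d\le\lambda\,\mathbf 1^\top b_2.\tag{4.4}$$

If $\mathcal U$ is the probability simplex, then $Y\mathcal U=Z/\theta$, and feasibility at $\xi=0$ gives $\mathbf 1^\top b_2=1$. So $\alpha(K,L)\ge\theta d$ whenever this problem is feasible on $K$.

For part (i), choose a symmetric polytope $Z$ between $\frac12(L\cap-L)$ and $L\cap-L$. Apply Lemmas 4.4 and 4.3(i) with $W=K-K$. The claim follows from the Rogers–Shephard inequality $|K-K|\le4^n|K|$ [21].

For part (ii), take $L=-K$, $V_1=\mathbb R^n$ and $V_2=\{0\}$. For any $\theta<1$ there is a polytope with $\theta K\subseteq Z\subseteq K$. Then $K\subseteq Y\mathcal U$, so the problem is feasible with $u_1=0$. Hence $\alpha(K,-K)\ge\theta n$.

For the cost statement, replace $\mathcal U$ by the nonnegative orthant. Take the cost $(r+\mathbf 1^\top u_2)^2$, which is the square of an additional state started at $r>0$. A causal policy can achieve $\mathbf 1^\top u_2\le\|\xi\|_K$, and $\mathbb E\|\boldsymbol\xi\|_K=n/(n+1)$. Together with (4.4), this gives

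$$\mathcal P^*(K)\le r^2+\frac{2rn}{n+1}+1,\qquad\mathcal P_u^*(-K/\lambda)\ge r^2+\frac{2r\theta n}{\lambda}.$$

It remains to choose $\theta>\lambda/(n+1)$ and $r$ large. □

**Remark 3.** *The lower bounds on $\alpha$ and $\beta$ are insensitive to three features of the plant.*

- *If the noise arrives over several stages, it can first be stored in the state.*
- *The equalities can be relaxed to thin slabs. Confine $u_1$ to a symmetric box containing $K$. Feasible affine policies then have bounded coefficients, so for each $\lambda<\theta d$ infeasibility persists for thin enough slabs, by compactness.*
- *In coordinates $\xi=(\xi_1,\xi_2,\xi_3)$ adapted to $V_1$ and $V_2$, the two inputs see $\xi_1$ and $(\xi_1,\xi_2)$. The same loss thus occurs under perfect state information for a linear image of $K$.*

## 5 Geometric Description of the Loss

We can now state our main result.

**Theorem 5.1.** *Every symmetric body $K\subset\mathbb R^n$ satisfies*

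$$c\,v(K)\le\beta(K)\le\min\{n,\ 10\Lambda(K)\}.$$

*Consequently,*

$$\frac{c}{\log(2n)}\operatorname{vb}(K)\le\beta(K)\le C\log^{5/2}(2n)\operatorname{vb}(K).$$

*The lower bounds hold already for plants with two decision times.*

*Proof.* Combine Propositions 4.1, 3.1(i) and 3.2(i), and then apply (2.2). □

For many supports in common use, the loss can be determined without logarithms.

**Corollary 5.2.** *Suppose that $K$ is invariant under permutations and sign changes of the coordinates. Let $R=\max_{w\in K}\|w\|_2$ and $a=1/\|\mathbf 1\|_K$. Then*

$$c\,R/a\le\beta(K)\le\pi R/a.$$

*Proof.* The upper bound is Proposition 3.2(ii).

For the lower bound, averaging over permutations shows that $(\|w\|_1/n)\mathbf 1\in K$ whenever $w\in K$. So $K\subseteq na\,\mathbb B_1$, and $|K|^{1/n}\le2ea$.

Let $\boldsymbol z_1,\dots,\boldsymbol z_n$ be independent random signed permutations of a point of $K$ with norm $R$. Each has second moment $R^2I/n$. Expanding the determinant gives

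$$\mathbb E\det[\boldsymbol z_1\ \cdots\ \boldsymbol z_n]^2=n!\,(R^2/n)^n\ge(R^2/e)^n.$$

Some realization therefore shows that $v(K)\ge(R/\sqrt e)/(2ea)$, and Proposition 4.1 applies. □

For general constraints, the worst-case loss depends very little on the support. We use the following facts about a body $K$ with centroid zero. First, $K\subseteq-nK$, which is classical, and $|K\cap-K|\ge2^{-n}|K|$ [19]. Second, in coordinates where the uniform law on $K$ has identity covariance,

$$\mathbb B_2\subseteq K,\qquad\mathbb E\|\boldsymbol g\|_K\le C\sqrt{\log(2n)},\qquad\mathbb E\sigma_K(\boldsymbol g)\le Cn\sqrt{\log(2n)}.\tag{5.1}$$

The inclusion is from [14]. For the two estimates see [7], which sharpens the polylogarithmic bounds in [8].

**Theorem 5.3.** *Every body $K\subset\mathbb R^n$ with centroid zero satisfies*

$$\alpha(K,-K)=n,\qquad c\,n\le\alpha(K,K)\le Cn\log(2n).$$

*Under uniform noise, every instance satisfies*

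$$\mathcal P_u^*\big(-K/(n+1)\big)\le\mathcal P^*(K)\le\mathcal P_u^*(K),\tag{5.2}$$

*and there is no $K$ for which $n+1$ can be replaced by a smaller positive number.*

*Proof.* The equality and the statements about cost are Propositions 3.1(i) and 4.2(ii). The bounds on $\alpha(K,K)$ follow from Propositions 4.2(i) and 3.1(ii) with $L=K$, using the facts above. □

If $K$ has the conic description of [12], both ends of (5.2) are instances of the primal conic program given there. Neither requires **A1**.

We finally turn to the dual program of [12]. Let the noise have mean zero, covariance $\Sigma$ and a density as in Remark 1. Let $X_\ell(\lambda)$ be the set of initial states for which that program is feasible when it is formed from the support and moments of $\boldsymbol\xi/\lambda$. Under **A1**, $X(K)\subseteq X_\ell(1)$. Without it, define

$$\kappa:=\inf\{\lambda>0:\ X(K)\subseteq X_\ell(\lambda)\text{ for every instance}\}.$$

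**Theorem 5.4.** *For noise as just described:*

*i) If the law is uniform, then $\kappa\le C\log(2n)$.*

*ii) If $K$ is symmetric, then $\kappa\le n$.*

*iii) For $K=\mathbb B_1$ there is a law with $\kappa\ge cn$.*

*Proof.* The primal and dual programs of [12] have the same equality constraints. The dual program accepts an affine slack $a+b^\top\xi$ when $(a,\Sigma b)$ lies in the cone generated by $\{1\}\times K$. This says that $\|\Sigma b\|_K\le a$, or equivalently that the slack is nonnegative on $L:=-\Sigma K^\circ$. Dividing the noise by $\lambda$ divides $L$ by $\lambda$. Hence

$$X_\ell(\lambda)=X_u(L/\lambda),\qquad\kappa=\alpha(K,-\Sigma K^\circ).$$

For (i), choose coordinates with $\Sigma=I$. Then $\sigma_L(w)=\|-w\|_K$ and $L\subseteq\mathbb B_2\subseteq K\cap-K$. Proposition 3.1(ii) gives $\kappa\le16(\mathbb E\|\boldsymbol g\|_K)^2+2$, and (5.1) applies.

For (ii), every $y\in K^\circ$ satisfies $|\boldsymbol\xi^\top y|\le1$, so $\Sigma y=\mathbb E[\boldsymbol\xi(\boldsymbol\xi^\top y)]\in K$. Thus $L\subseteq-K$, and Proposition 3.1(i) applies.

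For (iii), take a law that is invariant under signed permutations and has enough mass near the vertices that $\mathbb E\|\boldsymbol\xi\|_2^2\ge1/2$. Then $L\supseteq\mathbb B_\infty/(2n)$. Since $|\mathbb B_1|^{1/n}\le2e/n$, Proposition 4.2(i) gives $\kappa\ge cn$. □

So without **A1**, the dual test can reject a feasible problem even when it is run with the noise attenuated by a factor of order $n$. For uniform noise, logarithmic attenuation always makes it valid.

## 6 Examples

### 6.1 Norm Balls and Budget Sets

Corollary 5.2 gives the following orders for symmetric problems. The last row is the budget set of [6], with an integer $1\le\Gamma\le n$.

| Support $K$ | $R$ | $a$ | Order of $\beta(K)$ |
|---|---|---|---|
| $\mathbb B_p$, $1\le p\le2$ | $1$ | $n^{-1/p}$ | $n^{1/p}$ |
| $\mathbb B_p$, $2\le p\le\infty$ | $n^{1/2-1/p}$ | $n^{-1/p}$ | $\sqrt n$ |
| $\mathbb B_\infty\cap\Gamma\mathbb B_1$ | $\sqrt\Gamma$ | $\Gamma/n$ | $n/\sqrt\Gamma$ |

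For fixed $p<2$, and for budgets $\Gamma=o(n)$, these orders exceed what Proposition 3.2(iii) allows for one decision time.

### 6.2 Rejecting a Disturbance of Unit 1-Norm

Let $K=\mathbb B_1$. In a symmetric problem with one fully informed decision, linear policies lose nothing, since feasible responses to the coordinate vectors can be extended linearly.

Now take the plant (4.1) with $n\ge3$ and $Y=I$, and minimize the worst-case value of $\|u_2\|_\infty$ subject to the equalities in (4.2). By Kashin's theorem, in the random form (b) of the appendix, we can choose $V_2\subset V_1$ with $d\ge n/3$ so that $\|z\|_2\le Cn^{-1/2}\|z\|_1$ on both $V_1$ and $V_2^\perp$.

A nonlinear controller solves two linear programs. It first picks $u_1$ of least 1-norm, which gives $\|x_2\|_2\le2Cn^{-1/2}$. It then picks $u_2$ of least $\infty$-norm. By duality $\mathbb B_2\subseteq Cn^{-1/2}\mathbb B_\infty+V_2$, so $\|u_2\|_\infty\le2C^2/n$.

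In contrast, every affine controller has $\operatorname{tr}U_2\ge n/3$ by Lemma 4.3(ii). Some signed unit impulse therefore drives $\|u_2\|_\infty$ to at least $1/3$.

## 7 Conclusion

We have estimated the worst-case loss of affine controllers from the noise support alone. For symmetric problems it is the vector balancing constant up to logarithmic factors, and for general constraints it is the dimension up to one logarithm. Two decision times suffice for the lower bounds.

We do not know whether the logarithms in Theorems 5.1, 5.3 and 5.4(i) are needed. Our extremal plants have state dimension of order $n$ and measurements chosen by a probabilistic argument. Particular plants can behave much better, which is what the instance-specific bounds of [12] are designed to detect.

## A Appendix

**Proof of Lemma 4.4**

We use four standard facts about symmetric bodies in an $m$-dimensional Euclidean space with unit ball $\mathbb B$; see [20].

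(a) *Milman's ellipsoid.* There is an absolute constant $A\ge1$ such that every symmetric body has a centered ellipsoid of the same volume, with each of the two covered by at most $A^m$ translates of the other.

(b) *Volume ratio theorem (Szarek, Tomczak-Jaegermann).* Let $\mathbb B\subseteq Q$, $|Q|\le r^m|\mathbb B|$ and $1\le j<m$. With probability at least $1-2^{-m}$, a uniformly random $j$-dimensional subspace $V$ satisfies $Q\cap V\subseteq(4\pi r)^{m/(m-j)}\mathbb B$.

(c) *Santaló's inequality.* $|Q|\,|Q^\circ|\le|\mathbb B|^2$.

(d) *Central intersections.* If $Q$ is covered by $N$ translates of $Q'$, then $|Q\cap F|\le N|Q'\cap F|$ whenever $F$ is a subspace or a symmetric body. Indeed, by the Brunn–Minkowski inequality, the centered translate of $Q'$ has the largest intersection with $F$.

**Part 1.** We first pass to an extremal subspace. By compactness, some nonzero subspace $H$ maximizes

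$$\dim H\cdot\big(|Z\cap H|/|W\cap H|\big)^{1/\dim H}.$$

The maximum is at least $k(|Z|/|W|)^{1/k}$. Put $m=\dim H$, replace both bodies by their sections with $H$, and rescale $Z$ so that $|Z|=|W|$. Rescaling $Z$ rescales $\theta$ by the same factor. It therefore suffices to obtain the required inclusion inside $H$ with $\theta(\dim V_1-\dim V_2)\ge cm$.

By maximality, every subspace $F\subseteq H$ of dimension $j\ge1$ satisfies

$$|Z\cap F|\le(m/j)^j\,|W\cap F|\le2^m|W\cap F|.\tag{A.1}$$

Since the volumes agree, there is a line $V_1$ with $W\cap V_1\subseteq Z$. Taking $V_2=\{0\}$ and $\theta=1$ settles the case $m\le2$. Assume from now on that $m\ge3$.

**Part 2.** We next show that one Euclidean structure suits both bodies. Choose it so that $\mathbb B$ is the ellipsoid of $W$ from (a). Then

$$|W+\mathbb B|\le(2A)^m|\mathbb B|.\tag{A.2}$$

Let $\mathcal E$ be the ellipsoid of $Z$ from (a), with semi-axes $s_1,\dots,s_m$. Their product is one. Let $F$ be spanned by the axes with $s_i>1$. If $F\ne\{0\}$, then (d) and (A.1) give

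$$|\mathcal E\cap F|\le A^m|Z\cap F|\le(2A)^m|W\cap F|\le(2A^2)^m|\mathbb B\cap F|.$$

In all cases, then, $\prod_i\max\{s_i,1\}\le(2A^2)^m$. Equivalently, $\prod_i\min\{s_i,1\}\ge(2A^2)^{-m}$.

The set $\mathcal E\cap\mathbb B$ contains an ellipsoid with semi-axes $\min\{s_i,1\}$. Using (d) again,

$$|Z\cap\mathbb B|\ge A^{-m}|\mathcal E\cap\mathbb B|\ge(2A^3)^{-m}|\mathbb B|.$$

By (c), it follows that

$$|(Z\cap\mathbb B)^\circ|\le(2A^3)^m|\mathbb B|.\tag{A.3}$$

**Part 3.** Put $j=\lceil2m/3\rceil$, so that $m/(m-j)\le5$ and $2j-m\ge m/3$. Apply a uniformly random rotation to a nested pair of subspaces of dimensions $m-j$ and $j$, and call the result $V_2\subset V_1$. Both $V_1$ and $V_2^\perp$ are uniformly random $j$-dimensional subspaces.

The bodies in (A.2) and (A.3) contain $\mathbb B$. By (b), with probability at least $1-2^{1-m}>0$,

$$W\cap V_1\subseteq C\,\mathbb B\qquad\text{and}\qquad(Z\cap\mathbb B)^\circ\cap V_2^\perp\subseteq C\,\mathbb B.$$

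Take polars within $V_2^\perp$ in the second inclusion. It then says that the orthogonal projection of $Z\cap\mathbb B$ onto $V_2^\perp$ contains $C^{-1}(\mathbb B\cap V_2^\perp)$. Hence $\mathbb B\subseteq CZ+V_2$, and so $W\cap V_1\subseteq C^2Z+V_2$.

The lemma follows with $\theta=C^{-2}$ and $\dim V_1-\dim V_2=2j-m\ge m/3$. □
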